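# Replica Placement via Submodular Interfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study replica placement with distance limits and hard capacities on networks of bounded treewidth. For splittable, polynomially bounded requests we give a quasi-polynomial time approximation scheme. It allows arbitrary costs and capacities, violates no constraint, and extends to partial cover. To our knowledge, the best previous ratio at this generality was logarithmic, even on trees.

For unsplittable, polynomially bounded requests with unit costs, uniform capacity and dedicated replicas, we obtain ratio $2+\varepsilon$ in quasi-polynomial time. The ratio becomes $1+\varepsilon$ if the capacity may be exceeded by a factor $1+\varepsilon$.

We also prove three lower bounds. The splittable problem has no polynomial time approximation scheme on directed networks of treewidth four, unless the Exponential Time Hypothesis fails. It is APX-hard on planar directed networks. The unsplittable problem is APX-hard on trees, even with polynomially bounded capacity.

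**1998 ACM Subject Classification** F.2.2 Nonnumerical Algorithms and Problems

**Keywords and phrases** Approximation Schemes, Hard Capacities, Submodularity, Treewidth

## 1 Introduction

Arora, Chakaravarthy, Gupta, Mukherjee and Sabharwal [4] gave the first constant factor approximation (up to an additive constant) for replica placement on trees with distance limits. Later work extended it to networks of bounded treewidth [3, 1]. These algorithms assume identical servers and lose large factors. We ask how close to the optimum one can get, on which networks, and whether identical servers are needed.

**Replica Placement Problem.** The network is a directed graph $G=(V,E)$ with non-negative arc lengths. An undirected edge is a pair of opposite arcs, and the arcs of a rooted tree point towards the root. Treewidth refers to the underlying undirected graph.

Node $u$ has an integer capacity $W(u)\ge0$ and a cost $c(u)>0$. There is a set $A$ of $m$ clients. Client $a$ sits at a node and has an integer request $r(a)\geq1$ and a limit $d_{\max}(a)$. It is *attachable* to the nodes in $\mathtt{Att}(a)=\{u:\mathrm{dist}(a,u)\le d_{\max}(a)\}$. The input also contains an integer $K\le m$, and $K=m$ is the *full cover* version.

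A solution opens a set $S\subseteq V$ and chooses $x(a,u)\ge0$ for $u\in S\cap\mathtt{Att}(a)$, subject to

$$\sum_u x(a,u)\le1\quad(\forall a),\qquad \sum_a r(a)x(a,u)\le W(u)\quad(\forall u\in S),\qquad \sum_{a,u}x(a,u)\ge K. \tag{1}$$

The goal is to minimize $c(S)$. Capacities are *hard*: a node can be opened only once. In the *splittable* version $x$ may be fractional, and a partly served client counts fractionally towards $K$. In the *unsplittable* version $x$ must be integral. The two versions coincide for unit requests, by integrality of flows.

The model of [4, 3, 1], which we call the *uniform model*, is the following case of the unsplittable version. All costs are one, all capacities equal $W$, and $r(a)\le W$ for all $a$. Moreover, every client has a node to which it alone is attachable, called its *dedicated replica*.

We measure running time in $n=|V|+\sum_a r(a)$, suppressing a polynomial in the input length. Thus, as in [4], requests should be thought of as polynomially bounded.

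**Prior Work.** Benoit, Rehn-Sonigo and Robert [7] formulated the tree problem with non-identical servers and distance limits, for both splittable and unsplittable requests. With arbitrary costs and capacities, the best guarantee we know for the splittable version is the $O(\log n)$ ratio of Wolsey's greedy algorithm [22].

For the uniform model on trees, Benoit, Larchevêque and Renaud-Goud [6] obtained a ratio linear in the maximum degree. They also proved a lower bound of $3/2$, which comes from bin packing and needs $W$ to be written in binary. The constant factor of [4] was improved in [3], which also treats acyclic networks of bounded degree and treewidth. Aggarwal et al. [1] obtained ratio $O(t)$ on undirected graphs of treewidth $t$ with unit lengths. All these algorithms run in polynomial time.

Better guarantees are known under further restrictions. Even et al. [12] solve the unit request case exactly when the sets $\mathtt{Att}(a)$ are intervals of a line. Lampis [16] gives bicriteria schemes for capacitated domination on bounded treewidth graphs, where clients travel along a single edge.

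**Our Results and Discussion.**

> **Main Result:** On networks of bounded treewidth, splittable replica placement with polynomially bounded requests has a quasi-polynomial time approximation scheme. This holds for arbitrary costs, hard capacities and distance limits, and for partial cover.

For the uniform model on these networks, we derive a $(2+\varepsilon)$-approximation. We also derive a $(1+\varepsilon)$-approximation with loads at most $(1+\varepsilon)W$. Both take quasi-polynomial time.

Under standard assumptions, the main result cannot be made polynomial, extended to planar networks, or extended to unsplittable requests. In particular, unless NP has quasi-polynomial time algorithms, the directed networks whose underlying graphs lie in a minor-closed class admit such a scheme *if and only if* the class has bounded treewidth. This is because every other minor-closed class contains all planar graphs [19].

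The exponent of $\log n$ in our running time is exponential in the treewidth, so the algorithms are not practical. We leave open whether polynomial time suffices on trees or for identical servers. We also do not determine the best ratio for the uniform model without capacity violation.

**Relationship to Capacitated Set Cover and Proof Techniques.** Replica placement is a case of set cover with hard capacities. With costs, even capacitated vertex cover is as hard to approximate as set cover [10]. Our algorithm therefore relies on the network structure: the clients that cross a fixed separator node reach nested sets of servers.

A natural plan is a dynamic program that rounds the traffic through each separator node, as is done for unsplittable flow on a line [5]. Hard capacities defeat this plan. The traffic may be huge and almost entirely forced, while an error of one unit costs a further replica.

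We do not round the traffic. Instead, we describe a partial solution by its surplus in Hall's condition, as a function of one threshold for each nested family. This function is submodular on a grid of constant dimension. We show that polylogarithmically many of its values determine the solution well enough that a cheap greedy repair restores exact feasibility.

This yields a short list of partial solutions that contains a nearly optimal one for *every* completion outside. The list is an approximate analogue of the representative families used in exact algorithms [13]. The lattice inequalities we use are of the kind studied by Topkis [21], and the repair uses the greedy rule of [22].

## 2 Overview of the Main Result

We prove the following three theorems. Throughout, $0<\varepsilon\le1$.

▶ **Theorem 1.** *For every fixed $t$, splittable replica placement on networks of treewidth at most $t$ has a deterministic $(1+\varepsilon)$-approximation algorithm with running time $\exp(O((\log n/\varepsilon)^{c}))$, where $c=2^{O(t)}$.*

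▶ **Theorem 2.** *Fix $t$ and $\varepsilon$. For the uniform model on networks of treewidth at most $t$, with full or partial cover, the following can be found in time quasi-polynomial in $n$:*

*(a) a solution with at most $(2+\varepsilon)\mathrm{OPT}$ replicas;*

*(b) a solution with at most $(1+\varepsilon)\mathrm{OPT}$ replicas, each of load at most $(1+\varepsilon)W$. Here $\mathrm{OPT}$ refers to capacity $W$.*

▶ **Theorem 3.** *There is a constant $\varepsilon>0$ for which the following hold, already for full cover.*

*(a) Assume the Exponential Time Hypothesis (ETH). For no $\delta>0$ can the unit request problem on acyclic networks of treewidth at most four be approximated within $1+\varepsilon$ in time $\exp((\log n)^{2-\delta})$.*

*(b) Approximation within $1+\varepsilon$ is NP-hard on planar acyclic networks with unit requests and unit costs.*

*(c) Approximation within $1+\varepsilon$ is NP-hard in the uniform model on rooted trees, with $W$ polynomially bounded.*

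**Covering Instances.** A *covering instance* consists of clients $A$ with integer requests, servers $N$ with integer capacities, and an arbitrary attachability relation. A set $S\subseteq N$ *serves $K$ clients* if (1) has a fractional solution. It is *feasible* if it serves all clients.

In a covering instance, $n$ denotes a common bound on $|A|$, $|N|$, the total request and the total capacity. We truncate capacities at the total request, so this changes the earlier $n$ only polynomially.

For Theorem 2(b) we need slightly more general costs. A polynomial time computable function $\mathtt{cost}$ on sets of servers is *$\lambda$-regular* if there are given weights $w(u)>0$ such that, for all $S$ and $X$,

$$\mathtt{cost}(S\cup X)\le \mathtt{cost}(S)+w(X),\qquad w(S)\le\lambda\cdot\mathtt{cost}(S).$$

For Theorem 1 we take $\mathtt{cost}=w=c$ and $\lambda=1$.

**Stage 1: Chains.** Let $Z\subseteq A\cup N$, and let $\bar Z$ be its complement. A *chain* of $Z$ consists of a set of clients on one side, a set of servers on the other side, and a *rank* $\rho\in\{1,\dots,n\}$ for each of them. The chain *contains* its client–server pairs $(a,u)$ with $\rho(u)\le\rho(a)$, and all these pairs must be attachable. We say that $Z$ has *width* $d$ if we are given $d$ chains that together contain every attachable pair with exactly one member in $Z$.

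A *$(d,b)$-decomposition* is a rooted binary tree of depth $O(\log n)$ in which every client and server is placed at some vertex. At most $b$ servers are placed at each vertex. For each vertex $i$, the set $Z_i$ of clients and servers placed in its subtree must have width $d$.

▶ **Lemma 4.** *For fixed $t$, a network of treewidth at most $t$ has a $(6t+6,\,3t+3)$-decomposition, computable in polynomial time.*

**Stage 2: Interface Functions.** Let $\Lambda=\{0,\dots,n\}^d$, ordered coordinatewise, with meet $\wedge$ and join $\vee$. We call its points *cuts*.

An *interface function* on a set $N$ of at most $n$ servers is a map $F:2^N\times\Lambda\to\mathbb Z$ that is non-decreasing in its first argument, has $F(N,\tau)-F(\emptyset,\tau)\le n$, and satisfies

$$F(S,\tau)+F(S',\tau')\ \ge\ F(S\cup S',\tau\wedge\tau')+F(S\cap S',\tau\vee\tau'). \tag{2}$$

Three special cases of (2) will be used:

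- $F(\cdot,\tau)$ is submodular.
- $F(S,\cdot)$ is submodular.
- For $S\subseteq T$, the gain $F(T,\tau)-F(S,\tau)$ is non-decreasing in $\tau$.

▶ **Lemma 5.** *If $Z$ has width $d$, there are interface functions $F_Z$ and $F_{\bar Z}$, on the servers of $Z$ and $\bar Z$ respectively, such that $S$ is feasible if and only if*

$$F_Z(S\cap Z,\tau)+F_{\bar Z}(S\setminus Z,\tau)\ge0\quad\text{for all }\tau\in\Lambda.$$

*The function $F_Z$ can be evaluated in polynomial time, using only the data and ranks of the members of $Z$.*

**Stage 3: Pruning.** An *environment* is a submodular function $H:\Lambda\to\mathbb Z$. A set $S$ is *$H$-feasible* if $F(S,\tau)+H(\tau)\ge0$ for all $\tau$. The next lemma is the heart of the paper.

▶ **Lemma 6.** *Fix $d$ and $\lambda$. We are given a polynomial time computable interface function, a $\lambda$-regular cost, a family $\mathcal S$ of sets of servers, and $\eta\in(0,1)$. In time polynomial in $|\mathcal S|$ and*

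$$Q=\exp\big(O((\log n/\eta)^{2^{O(d)}})\big),$$

*we can compute a family $\mathcal R$ of at most $Q$ sets with the following property. For every environment $H$ and every $H$-feasible $S\in\mathcal S$, some $H$-feasible member of $\mathcal R$ has cost at most $(1+\eta)\mathtt{cost}(S)$.*

**Stage 4: Dynamic Program.** Pruning at every vertex of the decomposition gives the following.

▶ **Lemma 7.** *Fix $d$, $b$ and $\lambda$. Consider a covering instance with a $(d,b)$-decomposition and a $\lambda$-regular cost that is additive over the vertices of the decomposition. Among the sets serving $K$ clients, one of cost at most $1+\varepsilon$ times the minimum can be found in time $\exp(O((\log n/\varepsilon)^{2^{O(d)}}))$.*

**Overall Algorithm.** Theorem 1 follows from Lemmas 4 and 7. Sections 3–5 prove the lemmas, and Sections 6 and 7 prove Theorems 2 and 3.

## 3 Interface Functions: Proofs of Lemmas 4 and 5

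**Proof of Lemma 4.** For fixed $t$, a rooted binary tree decomposition of width at most $3t+2$ and depth $O(\log n)$ can be computed in polynomial time [8]. Place each node, with the clients sitting at it, at the topmost bag that contains it.

Suppose an arc joins a node in $Z_i$ to a node $v$ outside $Z_i$. Then $v$ occurs in bags both inside and outside the subtree of $i$, so it lies in bag $i$. Hence every path between the two sides meets bag $i$.

For each node $p$ of bag $i$ we form two chains. In the first, the servers outside $Z_i$ are ranked $1,2,\dots$ by their distance from $p$. The rank of a client $a\in Z_i$ is the number of these servers $u$ with $\mathrm{dist}(a,p)+\mathrm{dist}(p,u)\le d_{\max}(a)$. Clients of rank zero are omitted. The second chain exchanges the two sides. Every attachable crossing pair is contained in a chain of a bag node on its shortest path. ◀

**Proof of Lemma 5.** Call $Y\subseteq A\cup N$ *closed* if $a\in Y$ implies $\mathtt{Att}(a)\subseteq Y$. By Hall's condition, $S$ is feasible if and only if $W(S\cap Y)-r(A\cap Y)\ge0$ for every closed $Y$.

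Say that $Y\subseteq Z$ *fits* $\tau$ if the following hold:

1. If $a\in Y$, then $\mathtt{Att}(a)\cap Z\subseteq Y$.
2. For each chain $p$, every client of that chain in $Y$ has rank at most $\tau_p$.
3. For each chain $p$, every server of that chain in $Z$ with rank at most $\tau_p$ belongs to $Y$.

The set of all servers of $Z$ fits every cut. Define

$$F_Z(S,\tau)=\min\{W(S\cap Y)-r(A\cap Y): Y\subseteq Z\text{ fits }\tau\},$$

and define $F_{\bar Z}$ in the same way. This is a minimum weight closure problem, so it is solved by one minimum cut computation.

If $Y\cap Z$ and $Y\setminus Z$ fit a common cut, then $Y$ is closed. Conversely, let $Y$ be closed, and let $\tau_p$ be the largest rank of a client of chain $p$ in $Y$, or zero if there is none. Then both parts of $Y$ fit $\tau$. This proves the stated equivalence.

Monotonicity in $S$ and the bound $n$ are immediate. For (2), let $Y$ and $Y'$ attain $F_Z(S,\tau)$ and $F_Z(S',\tau')$. Then $Y\cap Y'$ fits $\tau\wedge\tau'$, and $Y\cup Y'$ fits $\tau\vee\tau'$. The request terms of these two sets have the same sum as those of $Y$ and $Y'$. Checking each server separately gives

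$$W(S\cap Y)+W(S'\cap Y')\ge W\big((S\cup S')\cap Y\cap Y'\big)+W\big(S\cap S'\cap(Y\cup Y')\big).$$

Inequality (2) follows. ◀

## 4 Pruning: Proof of Lemma 6

For an environment $H$, write $h(S,\tau)=F(S,\tau)+H(\tau)$. The *deficiency* of $S$ is $\max\{0,-\min_\tau h(S,\tau)\}$. It is an integer, and it is zero exactly when $S$ is $H$-feasible.

We need two structural lemmas. The first shows that repairing one well chosen cut makes progress on all cuts.

▶ **Lemma 8.** *Let $T$ have deficiency $D>0$. There is a cut $\sigma$ with $h(T,\sigma)<0$ such that every $T'\supseteq T$ with $h(T',\sigma)\ge0$ has deficiency at most $(1-\frac1{2d})D$.*

**Proof.** The function $\varphi=h(T,\cdot)+D$ is non-negative and submodular. Hence $\varphi(\tau\wedge\tau')\le\varphi(\tau)+\varphi(\tau')$.

Let $\Gamma$ be the non-empty set of cuts with $\varphi(\tau)<D/(2d)$, and let $\sigma$ be its meet. Choosing one member for each coordinate, we see that $\sigma$ is the meet of at most $d$ members of $\Gamma$. So $\varphi(\sigma)\le D/2$, that is, $h(T,\sigma)\le-D/2$.

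Thus passing from $T$ to $T'$ gains at least $D/2$ at $\sigma$. It gains at least as much at every $\tau\in\Gamma$, since $\tau\ge\sigma$. So $h(T',\tau)\ge-D/2$ on $\Gamma$. Outside $\Gamma$, we already have $h(T,\tau)\ge-(1-\frac1{2d})D$. ◀

We call $\sigma$ a *bottleneck* of $T$.

A monotone function on $\Lambda$ cannot in general be described by few values, because its level sets may have complicated boundaries. The second lemma shows that this is possible for a difference of non-negative submodular functions, to an accuracy proportional to the larger one.

▶ **Lemma 9.** *Let $f,g:\Lambda\to\mathbb Z$ be submodular with $0\le f\le g$. Suppose that $e=g-f$ is non-decreasing and at most $n$. For every $\delta\in(0,\frac12]$ there is a set $\mathcal T$ of at most $(1/\delta)^{2^{O(d)}}\log n$ cuts with the following property. For every $\tau\in\Lambda$ there are $\tau^-,\tau^+\in\mathcal T$ with*

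$$\tau^-\le\tau\le\tau^+\qquad\text{and}\qquad e(\tau^+)-e(\tau^-)\le\delta\, g(\tau).$$

**Proof.** We first work at a single scale $M\ge1$. Call a box $[\alpha,\beta]\subseteq\Lambda$ *bad* if it contains a cut with $g\le M$ and $e(\beta)-e(\alpha)>\delta M/2$. The *shadow* of the box is the set $\{(p,i):\alpha_p<i\le\beta_p\}$. It is non-empty when the box is bad.

*Few bad boxes have disjoint shadows.* We claim that a family of bad boxes with pairwise disjoint shadows has at most $\nu=2^d(8/\delta+2)^{2^d}$ members.

Keep a $2^{-d}$ fraction of the family whose boxes have the same set of degenerate coordinates, meaning those with $\alpha_p=\beta_p$. By the Erdős–Szekeres theorem, any sequence of length $s$ has a monotone subsequence of length at least $\sqrt s$. Apply this to the lower endpoints, once in each coordinate. We obtain boxes $[\alpha^j,\beta^j]$, for $j=1,\dots,L$, and it suffices to show that $L\le8/\delta+2$.

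Since the shadows are disjoint, each coordinate $p$ is either *rising*, with $\beta^j_p\le\alpha^{j+1}_p$ for all $j$, or *falling*, with $\beta^{j+1}_p\le\alpha^j_p$ for all $j$. Write a cut as $(u,v)$, where $u$ collects the rising coordinates and $v$ the remaining ones.

Choose cuts $(u_0,v_1)$ in the first box and $(u_1,v_0)$ in the last box at which $g\le M$. Boxes $2,\dots,L-1$ lie between $(u_0,v_0)$ and $(u_1,v_1)$. Put

$$\psi(u)=g(u,v_0)-f(u,v_1),\qquad\chi(v)=g(u_0,v)-f(u_1,v).$$

Let $u\le u'$ and $v_0\le v\le v_1$. By submodularity, the increment of $g$ from $u$ to $u'$ is at most its increment at $v_0$. The increment of $f$ is at least its increment at $v_1$. Therefore

$$0\le e(u',v)-e(u,v)\le\psi(u')-\psi(u).$$

In particular, $\psi$ is non-decreasing. Also, since $0\le f\le g$,

$$\psi(u_1)-\psi(u_0)\le g(u_1,v_0)+f(u_0,v_1)\le2M.$$

Symmetrically, $\chi$ is non-decreasing, it bounds the increments of $e$ in $v$ when $u_0\le u\le u_1$, and $\chi(v_1)-\chi(v_0)\le2M$.

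So the increase of $e$ across any of the boxes $2,\dots,L-1$ is at most the increase of $\psi$ across it plus that of $\chi$. The boxes follow one another in increasing order in $u$ and in decreasing order in $v$. Summing over them gives $(L-2)\delta M/2\le4M$, which proves the claim.

*A grid with no bad cell.* We use the following theorem of Alon [2]; see also Kaiser [15]. Suppose each member of a finite family is a non-empty union of at most $d$ closed intervals of the line, and no $\nu+1$ members are pairwise disjoint. Then some $2d^2\nu$ points meet every member.

Map $(p,i)$ to the integer $(p-1)n+i$. Each shadow becomes the set of integers in a union of at most $d$ intervals with integer endpoints. So there are at most $2d^2\nu$ pairs $(p,i)$ that together meet the shadow of every bad box.

For each such pair, split coordinate $p$ between $i-1$ and $i$. This partitions $\Lambda$ into at most $(2d^2\nu+1)^d$ boxes. Their shadows avoid the chosen pairs, so none of them is bad. Put the least and greatest cut of each of these boxes into $\mathcal T$.

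*All scales.* Do this for $M=1,2,4,\dots$, up to the first power of two that is at least $n/\delta$. Also add the least and greatest cuts of $\Lambda$. The size bound follows. Now consider any $\tau$.

- If $g(\tau)\le1$, its box at scale $1$ has an increase smaller than one, and hence zero.
- If $1<g(\tau)\le n/\delta$, use its box at the scale with $M/2<g(\tau)\le M$.
- Otherwise, use the two extreme cuts of $\Lambda$. ◀

We now prove Lemma 6. Set

$$R=\lceil2d\ln(n+1)\rceil,\qquad\gamma=\frac{\eta}{2\lambda R^2},\qquad q=\Big\lceil\frac{2\lambda R}{\eta}\Big\rceil,\qquad\delta=\frac\gamma3.$$

Members of $\mathcal S$ with at most $q$ servers go directly into $\mathcal R$.

For the rest, we describe a procedure that builds one set from a short *advice*, without access to $H$. The algorithm runs it on every possible advice and adds the outputs to $\mathcal R$. A run is abandoned if no member of $\mathcal S$ matches its advice, and ties are broken in a fixed order.

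Fix $H$ and an $H$-feasible $S\in\mathcal S$ with more than $q$ servers. We describe the procedure together with the advice that works for this pair. Since $S$ is $H$-feasible, every set has deficiency at most $n$. Hence $R$ reductions by the factor in Lemma 8 bring any deficiency to zero.

**Step 1: Heavy servers.** The advice lists the set $B$ of the $q$ heaviest servers of $S$. Let $\mathcal S_B$ consist of the members of $\mathcal S$ that contain $B$ and whose other servers weigh at most $\min_{u\in B}w(u)$. This minimum is at most $w(S)/q$, and $S\in\mathcal S_B$.

**Step 2: A reference solution.** Start with $U=\emptyset$. While $U$ is not $H$-feasible, the advice gives a bottleneck $\sigma$ of $U$ and the value $F(S,\sigma)$. The procedure finds the cheapest member of $\mathcal S_B$ that has this value at $\sigma$, and adds its servers to $U$.

After this addition, $h(U,\sigma)\ge h(S,\sigma)\ge0$. By Lemma 8, the set $U$ is $H$-feasible after at most $R$ rounds. Since $S$ is a candidate in every round,

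$$w(U)\le R\lambda\cdot\mathtt{cost}(S).$$

The set $U$ is too expensive to output, but the procedure knows it and can compare other sets with it.

**Step 3: A look-alike of $S$.** Put $g=h(S\cup U,\cdot)$. Apply Lemma 9 to $g$ twice, with $f=h(S,\cdot)$ and with $f=h(U,\cdot)$. Both choices of $f$ are non-negative. The two differences are

$$e_1=F(S\cup U,\cdot)-F(S,\cdot),\qquad e_2=F(S\cup U,\cdot)-F(U,\cdot),$$

and both are non-decreasing and at most $n$.

The advice lists the cuts $\tau$ in the two resulting sets, together with the values $F(S,\tau)$ and $F(S\cup U,\tau)$. The procedure takes the cheapest $S'\in\mathcal S_B$ with the same values. Thus $\mathtt{cost}(S')\le\mathtt{cost}(S)$.

Define $e_1'$ and $e_2'$ from $S'$ in the same way. They are non-decreasing, and they agree with $e_1$ and $e_2$ on the listed cuts. For any $\tau$, use the upper cut of Lemma 9 for $e_1$ and the lower cut for $e_2$. This gives

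$$e_1'(\tau)\le e_1(\tau)+\delta g(\tau),\qquad e_2'(\tau)\ge e_2(\tau)-\delta g(\tau).$$

Consequently,

$$h(S'\cup U,\tau)=h(U,\tau)+e_2'(\tau)\ge(1-\delta)g(\tau),$$

$$h(S',\tau)=h(U,\tau)+e_2'(\tau)-e_1'(\tau)\ge h(S,\tau)-2\delta g(\tau)\ge-2\delta g(\tau).$$

Since $\gamma(1-\delta)\ge2\delta$, we conclude that

$$h(S',\tau)+\gamma\, h(S'\cup U,\tau)\ge0\qquad\text{for all }\tau\in\Lambda. \tag{3}$$

In words, at each cut a $\gamma$ fraction of the benefit of $U$ makes up for any shortfall of $S'$.

**Step 4: Repair.** Start with $T=S'$. While $T$ is not $H$-feasible, the advice gives a bottleneck $\sigma$ of $T$. The procedure orders $U\setminus T$ greedily, each time taking the server with the largest marginal gain in $F(\cdot,\sigma)$ per unit weight. It adds to $T$ the shortest prefix $X$ with $w(X)\ge\gamma\,w(U\setminus T)$.

By submodularity, the gains per unit weight are non-increasing along this order. So $X$ collects at least a $\gamma$ fraction of the total gain. We have $T\cup U=S'\cup U$ and $h(S',\sigma)\le h(T,\sigma)<0$. Therefore, by (3),

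$$h(T\cup X,\sigma)\ge(1-\gamma)h(T,\sigma)+\gamma\,h(S'\cup U,\sigma)\ge h(S',\sigma)+\gamma\,h(S'\cup U,\sigma)\ge0.$$

By Lemma 8, the set $T$ is $H$-feasible after at most $R$ rounds. The procedure outputs it.

**Cost and size.** Each prefix $X$ avoids $B$, so $w(X)\le\gamma w(U)+w(S)/q$. The total weight added to $S'$ is at most

$$R\,(\gamma R\lambda+\lambda/q)\,\mathtt{cost}(S)\le\eta\,\mathtt{cost}(S).$$

By regularity, the output costs at most $(1+\eta)\mathtt{cost}(S)$.

The advice consists of $q$ servers and $O(R)+(1/\delta)^{2^{O(d)}}\log n$ cuts, with at most two values for each cut. Each value is one of at most $n+1$ integers, starting from $F(\emptyset,\tau)$. Since $1/\delta=O(\log^2n/\eta)$, the number of advices is within the claimed bound $Q$. So is the number of sets with at most $q$ servers. Each run takes time polynomial in $|\mathcal S|$ and $Q$. This proves Lemma 6. ◀

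## 5 Dynamic Program: Proof of Lemma 7

We first express partial cover as a feasibility condition. For every client $a$, add a *spare* server $s_a$, to which exactly the clients $a'$ with $r(a')\ge r(a)$ are attachable. Spare servers lie outside every $Z_i$. Ranking clients and spare servers by the sorted order of the distinct request values adds one chain to each $Z_i$. By Lemma 5, we can evaluate $F_{Z_i}$ without knowing the capacities of the spare servers.

Let $S^*$ be an optimal set. By integrality of flows, it has an assignment $x^*$ satisfying (1) in which every $r(a)x^*(a,u)$ is an integer. For the analysis, give $s_a$ the capacity

$$z(a)=r(a)\Big(1-\sum_u x^*(a,u)\Big).$$

Then $S^*$ together with all spare servers is feasible.

Conversely, suppose a set $S$ together with the spare servers is feasible. The fractions assigned to $s_a$ sum to at most $z(a)/r(a)$, and these bounds sum to at most $m-K$. So $S$ serves $K$ clients.

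**The algorithm.** Let $\ell$ be the depth of the decomposition, and put $\eta=\varepsilon/(2\ell+2)$. Process the vertices bottom-up. At vertex $i$, let $\mathcal S_i$ consist of all unions of a subset of the servers placed at $i$ with one member of $\mathcal R_j$ for each child $j$. Obtain $\mathcal R_i$ by applying Lemma 6 to $\mathcal S_i$ and $F_{Z_i}$.

At the root, test each member of the final family against (1) by linear programming, and return the cheapest one that passes. Since $|\mathcal S_i|\le2^bQ^2$ and $\ell=O(\log n)$, the running time is as claimed.

**Analysis.** We maintain a feasible set $O$, initially $S^*$ together with the spare servers. When vertex $i$ is processed, $O\cap Z_j\in\mathcal R_j$ for each child $j$. Hence $O\cap Z_i\in\mathcal S_i$.

The function $H=F_{\bar Z_i}(O\setminus Z_i,\cdot)$ is an environment, and $O\cap Z_i$ is $H$-feasible by Lemma 5. Replace $O\cap Z_i$ by the member of $\mathcal R_i$ provided by Lemma 6. By Lemma 5 again, $O$ remains feasible. It does not change outside $Z_i$.

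If $i$ has height $k$, then induction and additivity of the cost give

$$\mathtt{cost}(O\cap Z_i)\le(1+\eta)^{k+1}\mathtt{cost}(S^*\cap Z_i).$$

So the family at the root contains a set that serves $K$ clients and costs at most $(1+\varepsilon)\mathtt{cost}(S^*)$. ◀

## 6 Unsplittable Requests: Proof of Theorem 2

It suffices to prove both parts with $O(\varepsilon)$ in place of $\varepsilon$.

**Part (a).** Theorem 1 gives a set $S$ with $|S|\le(1+\varepsilon)\mathrm{OPT}$ that fractionally serves $K$ clients. Take an extreme point $x$ that maximizes $\sum x(a,u)$ subject to non-negativity and the first two families of constraints in (1).

The number of positive variables is at most $|S|$ plus the number of fully served clients. Call a client *fractional* if it has a variable strictly between zero and one. A fully served client has at least one positive variable, and at least two if it is fractional. Every other fractional client has at least one positive variable.

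So at most $|S|$ clients are fractional. Moving them to their dedicated replicas gives an unsplittable solution with at most $2|S|$ replicas.

**Part (b).** Assume that $L=1/\varepsilon$ is an integer, and scale the requests and $W$ so that $\varepsilon^2W$ is an integer. A client is *large* if $r(a)>\varepsilon W$, and its *class* is then $\lceil r(a)/(\varepsilon^2W)\rceil$. The other clients are *small*.

We build a covering instance in which every node is replaced by the following servers:

- For each class $j\in\{L+1,\dots,L^2\}$, there are $L$ *class slots*, each of capacity one and *size* $j\varepsilon^2W$.
- There are $L$ *volume slots*, each of capacity and size $\varepsilon W$.

A large client now has request one, and is attachable to the slots of its class at the nodes of $\mathtt{Att}(a)$. A small client keeps its request, and is attachable to the volume slots at those nodes. Each chain of Lemma 4 splits into at most $L^2$ chains, so $d$ and $b$ remain constant.

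A set of slots costs nothing at a node where it has no slot. At any other node, its cost is one plus the least number of class slots that must be deleted there to bring the total size down to at most $(1+2\varepsilon)W$.

Adding a slot raises the cost by at most one. For a class slot this is clear. For a volume slot, we delete one more class slot, which has size greater than $\varepsilon W$. If none remains, the volume slots fit by themselves. Each node has at most $L^3$ slots, so this cost is $L^3$-regular with unit weights.

Consider a replica of an optimal solution. It holds fewer than $L$ large clients, so rounding them up to their slot sizes adds at most $\varepsilon W$. Rounding its small load up to whole volume slots adds at most another $\varepsilon W$. Hence some set of slots of cost at most $\mathrm{OPT}$ serves $K$ clients. Lemma 7 finds such a set of cost at most $(1+\varepsilon)\mathrm{OPT}$.

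It remains to make the assignment integral. The large clients form a fractional matching with the class slots. Replace it by an integral matching that is at least as large. Give a dedicated replica to each client matched to a deleted slot. The cost function pays for these replicas.

For the small clients we use the rounding of Shmoys and Tardos [20]. At each node, sort their assigned fractions by non-increasing request. Cut this sequence into groups of total fraction one, the last possibly smaller. This defines a fractional matching between clients and groups, which we again replace by an integral matching that is at least as large.

The client matched to the first group has request at most $\varepsilon W$. The client matched to any later group has request at most the fractional load of the preceding group. So each load is at most $(1+3\varepsilon)W$, and at least $K$ clients are served. ◀

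## 7 Lower Bounds: Proof of Theorem 3

In parts (a) and (b), auxiliary nodes have capacity zero and cost one, and we ignore them in solutions. An *unlimited* capacity means one equal to the total request.

**Part (a).** The sparsification lemma [14] and Dinur's nearly linear size PCP [11] have the following standard consequence. Under ETH there is $\varepsilon_0\in(0,1)$ such that, for every $\delta'>0$, time $2^{O(s^{1-\delta'})}$ does not suffice to distinguish two kinds of 3-CNF formulas with $s$ clauses: satisfiable ones, and those in which every assignment violates more than $\varepsilon_0s$ clauses.

Put $k=\lceil\sqrt s\rceil$. Divide the variables that occur in the formula into at most $k$ non-empty blocks, each with at most $3k$ variables. Let $v_i=(25s^2)^i$. We create the following groups of nodes.

- The group of block $i$ has one node for each assignment to the block. Each node has capacity $2sv_i+1$, and its cost is the number of clauses that meet the block.
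- The group of a clause has one node for each assignment, to the blocks it meets, that satisfies it. Each node has cost one and unlimited capacity.

Each group has a *guard* client, which is attachable only to the nodes of that group.

For each clause node $y$ and each block $i$ met by its clause, create two *bundles* of $v_i$ unit clients. Both bundles are attachable to all other nodes in the group of $y$, and to all nodes of blocks $1,\dots,i-1$. Order the nodes of block $i$ lexicographically, and let $y_i$ be the one that agrees with $y$. The first bundle is also attachable to the nodes of block $i$ up to and including $y_i$. The second is attachable to those from $y_i$ onwards.

These relations are realized by *hubs*. Give all clients the same large limit $D$. A hub has an ordered list of nodes, with an arc of length $j$ to the $j$-th one. Each bundle sits at its own auxiliary node, and an arc of length $D-j$ from it to a hub gives access to the first $j$ nodes of the list.

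Two global hubs list all block nodes by increasing block index, one using the lexicographic order within blocks and the other its reverse. Each clause has two hubs that list its group in opposite orders. Each block has one more hub for its group. Every guard sits at a hub of its own group.

The network is acyclic. After deleting the two global hubs, each component has a vertex cover of size at most two. So the treewidth is at most four. Moreover, $n=2^{O(\sqrt s\log s)}$.

Let $C\le4s$ be the cost of opening one node in each group. Given a satisfying assignment, open the nodes that agree with it. An open clause node serves its guard and the bundles of the other nodes in its group. Its own bundles go to the open block nodes, whose capacities suffice. The cost is $C$.

Conversely, consider a solution of cost at most $(1+\varepsilon)C$, where $\varepsilon\le\varepsilon_0/4$. It opens at most $8s$ nodes, and at least one in each group. By the choice of costs, for all but $4\varepsilon s$ clauses, the group of the clause and the groups of the blocks it meets each have exactly one open node.

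Take such a clause, its open node $y$, and a block $i$ that it meets. The open nodes of earlier blocks have total capacity at most $8s(2sv_{i-1}+1)<v_i$. So both bundles for $y$ and $i$ use the open node of block $i$, which must therefore be $y_i$. Choosing one open node in each block thus gives an assignment that violates at most $\varepsilon_0s$ clauses.

Finally, time $\exp((\log n)^{2-\delta})$ is $2^{O(s^{1-\delta/3})}$ for $0<\delta<1$. This proves (a).

For the remaining parts, we use the following form of three-dimensional matching [18, 9]. There are elements $1,\dots,3q$ and a family of triples, with each element in one, two or three triples. For some $\varepsilon_1>0$, it is NP-hard to distinguish instances with $q$ disjoint triples from those with at most $(1-\varepsilon_1)q$.

**Part (b).** Let $I\le9q$ be the number of *incidences* between triples and elements. Give each incidence its own row and its own column in an $I\times I$ grid. Rows are numbered from the top, with those of one triple consecutive. Columns are sorted from left to right by element.

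Consider an incidence $\iota$ of triple $T$ and element $j$, lying in row $i$. Its *corner* is the point where its row and column meet.

- A horizontal track runs rightwards from the left boundary to a *large* node $g_\iota$ just before the corner. Its last arc has length $3q+i$.
- A vertical track runs downwards from the top boundary to a *small* node $g'_\iota$ just before the corner. Its last arc has length $j$.

Crossings of tracks are auxiliary nodes. All other arcs, including those added below, have length zero. There are three kinds of unit clients.

- At the corner of $\iota$ sits one client with limit zero and arcs to $g_\iota$ and $g'_\iota$.
- At the start of row $i$ sit $2I+1$ clients with limit $3q+i$. This node also has an arc to a large node $s_T$, which represents the triple and is drawn to the left of the grid.
- Above the grid, element $j$ has a client with limit $j$ and arcs to the starts of its vertical tracks.

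Large nodes have unlimited capacity, small nodes have capacity two, and all costs are one. The network is planar and acyclic.

Paths along the tracks move only rightwards and downwards. So the client of element $j$ can enter only the vertical tracks of elements $j'\ge j$. Its limit lets it finish only those with $j'\le j$, and no horizontal track. Hence it reaches exactly its own small nodes.

In the same way, the only large nodes that the clients of row $i$ reach are $g_\iota$ and $s_T$. They need one of these, because all small nodes together have capacity $2I$.

It follows that a set is feasible exactly when:

- for every incidence $\iota$, it contains $g_\iota$ or $g'_\iota$;
- for every incidence $\iota$ of a triple $T$, it contains $g_\iota$ or $s_T$;
- for every element, it contains a small node of that element.

Given $q$ disjoint triples, open their nodes $s_T$, the small nodes of their incidences, and the large nodes of all other incidences. This costs $I+q$.

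Conversely, consider a solution of cost $I+q+z$. Select each triple whose node $s_T$ is open or which has an incidence with both nodes open. At most $q+z$ triples are selected, and they cover all elements. If $q+z'$ are selected, the total excess coverage is $3z'$, so deleting at most $3z'$ of them makes the rest disjoint. At least $q-2z$ disjoint triples remain. Since $I+q\le10q$, any $\varepsilon<\varepsilon_1/20$ proves (b).

**Part (c).** We use request sizes to enforce access restrictions, in the spirit of Maack and Jansen [17]. Let $W=45q$, and let all arcs have length one. Take a path $p_1\to p_2\to\dots\to p_{3q}$ that ends at the root.

For each triple $T$, give $p_1$ a child $s_T$. For each $j\in T$, give $s_T$ a leaf client *of element $j$*, with request $12q+j$ and limit $j+1$. This client can travel as far as $p_j$.

Let element $j$ lie in $k_j$ triples. Give $p_j$ a further $4-k_j$ leaf clients with limit one, called its *fillers*. Their requests are each at least $12q$ and sum to $W-(k_j-1)(12q+j)$. This is possible because $12q+j\le15q$.

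There are $12q$ clients in all, and a replica holds at most three of them.

Given $q$ disjoint triples, open their nodes and all the nodes $p_j$. Each open $s_T$ serves its three clients. Each $p_j$ serves its fillers and the remaining $k_j-1$ clients of element $j$. This uses $4q$ replicas.

Conversely, consider a solution with $4q+z$ replicas. At most $3z$ of them hold fewer than three clients, and these include all dedicated replicas.

Call $j$ *good* if $p_j$ holds three clients, including all its fillers. If $j$ is not good, then either $p_j$ is open and holds fewer than three clients, or one of its fillers uses a dedicated replica. So at most $3z$ elements are not good.

For a good $j$, the other $k_j-1$ clients at $p_j$ belong to elements $j'\ge j$, by the distance limits. By the capacity constraint, they all belong to element $j$. Hence at most one node $s_T$ with $j\in T$ holds three clients.

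At least $(4q+z)-3z-3q=q-2z$ nodes $s_T$ hold three clients. Discard the at most $9z$ triples that contain an element that is not good. At least $q-11z$ disjoint triples remain. So any $\varepsilon<\varepsilon_1/44$ proves (c). ◀
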